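# Borda Count approximation of Kemeny's Rule under impartial culture: the exact order of the error

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the order of the error made by the Borda Count as an approximation of Kemeny's Rule when $N\ge3$ voters rank $n$ candidates independently and uniformly at random. With probability $1-O(n^{-1/3})$, uniformly in $N$, the two rankings disagree on $\Theta(n^{5/3}+n^2/\sqrt N)$ pairs, and the excess cost of the Borda Count is $\Theta(\sqrt N\,n^{4/3}+n^2/\sqrt N)$. The proof rests on a deterministic inequality that localizes the effect of pairwise inconsistencies. We also show that the probability that the two rules elect the same winner tends to zero when first $N\to\infty$ and then $n\to\infty$.

## 1 Introduction

Suppose that $N$ voters rank the candidates $[n]=\{1,\dots,n\}$ according to permutations $\sigma_1,\dots,\sigma_N$. Kemeny's Rule selects a ranking $\sigma^*$ that minimizes $\sum_t d(\sigma,\sigma_t)$, where $d$ is the Kendall's tau distance. The Borda Count selects a ranking $\sigma^{BC}$ that sorts the candidates by average rank. The first rule is NP-hard to compute, even for three voters (see [14] and [16]). The second is immediate, achieves at most 5 times the optimal cost [3], and is much more accurate in experiments [1].

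The difference between the rules has a geometric explanation. The majority margins split into a gradient component, which determines the Borda Count, and a cyclic component, which carries the pairwise inconsistencies (see [17] and [12]). Sibony [18] identified these components with two eigenspaces of the Kendall's tau matrix, with eigenvalues in the ratio $n+1$ to $1$. He deduced that the excess cost of the Borda Count is bounded by a global norm of the cyclic component. This leaves open how much the inconsistencies actually separate the two rules.

The standard test for this question is the *impartial culture*, in which the votes are independent and uniform. No underlying consensus then pulls the rules together. Classical results on this model concern a fixed number of candidates and many voters (see [8], and [9] for the same two eigenspaces in this setting). For many candidates, the order of the optimal advantage is known for tournaments with independent arcs [19, 7], and optimal rankings have been localized around a planted ranking with a strong signal [2]. Neither case includes the impartial culture, for which, to our knowledge, the order of the error has not been determined.

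Our main result (Theorem 2) determines it for every $N\ge3$. With probability $1-O(n^{-1/3})$,

$$d(\sigma^{BC},\sigma^*)\asymp n^{5/3}+\frac{n^2}{\sqrt N},\qquad \sum_{t}d(\sigma^{BC},\sigma_t)-\sum_t d(\sigma^*,\sigma_t)\asymp \sqrt N\,n^{4/3}+\frac{n^2}{\sqrt N},$$

where $\asymp$ hides absolute constants only. The fraction of disputed pairs thus decreases like $N^{-1/2}$ until $N$ reaches $n^{2/3}$, and stays of order $n^{-1/3}$ however many voters are added. The theorem also covers weighted voters, provided no two of them dominate, and places every local optimum of the Kemeny cost within the same order of distance from the Borda ranking. In contrast, in the limit of infinitely many voters, the two *winners* coincide with probability $O(\log\log n/\sqrt{\log n})$ (Theorem 3).

The exponents can be guessed as in cube root asymptotics [13]. Divide all costs by $\sqrt N$ and reshuffle $m$ candidates that are adjacent in the Borda ranking. This loses about $m^3/n$ on the gradient component. On the cyclic component it can gain $m^{3/2}$, as in a random tournament, or $m^2/\sqrt N$, by following a single voter. Gain and loss balance at $m\asymp n^{2/3}+n/\sqrt N$. A proof must control all rankings at once and handle the dependence between the two components, in both cases without losing logarithmic factors.

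## 2 Notations and general results

For $\sigma\in\mathfrak S_n$, $\sigma(i)$ is the position of candidate $i$. The distance $d(\sigma,\tau)$ counts the pairs that $\sigma$ and $\tau$ order differently. By [4],

$$d(\sigma,\tau)\le\|\sigma-\tau\|_1\le2d(\sigma,\tau).$$

The letters $c,C$ denote positive absolute constants that may change from line to line, and $\operatorname{sign}(0)=0$.

We give voter $t$ a weight $a_t>0$. The cost of a ranking is $\mathcal R(\sigma)=\sum_ta_td(\sigma,\sigma_t)$, and a Kemeny ranking attains its minimum $\mathcal R^*$. A Borda ranking sorts the candidates by increasing $\sum_ta_t\sigma_t(i)$, with ties broken arbitrarily. A ranking is *locally optimal* if its cost cannot be lowered by moving one candidate to any other position. The margins are

$$M_{ij}=\sum_ta_t\operatorname{sign}(\sigma_t(j)-\sigma_t(i)).$$

For an antisymmetric matrix $A$, sets $U,V\subset[n]$ and rankings $\alpha,\beta$, we put

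$$A(U,V)=\sum_{i\in U,\,j\in V}A_{ij},\qquad A[\alpha,\beta]=\frac14\sum_{i,j}A_{ij}\operatorname{sign}(\beta(j)-\alpha(i)),\qquad A[\sigma]=A[\sigma,\sigma].$$

Then $A[\alpha,\beta]=A[\beta,\alpha]$, and $\mathcal R(\sigma)+M[\sigma]$ does not depend on $\sigma$.

**Lemma 1.** *If $U$ and $V$ are disjoint, then $\max_\sigma A[\sigma]\ge A(U,V)/2$.*

*Proof.* Order each of $U$, $V$ and the remaining set so that its internal pairs have a nonnegative total contribution, reversing it if necessary. Put $U$ just before $V$. Put the remaining set first or last, whichever contributes nonnegatively. □

**Lemma 2.** *Let $M_{ij}=s_j-s_i+H_{ij}$, and let $\tau$ sort the $s_i$ increasingly. Define*

$$\operatorname{Inv}(\sigma)=\{(i,j):\tau(i)<\tau(j),\ \sigma(i)>\sigma(j)\},\qquad P(\sigma)=\sum_{(i,j)\in\operatorname{Inv}(\sigma)}(s_j-s_i)\ge0.$$

1. *$\mathcal R(\sigma)-\mathcal R(\tau)=P(\sigma)-(H[\sigma]-H[\tau])$.*
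2. *If $\sigma$ is locally optimal, then $P(\sigma)\le2(H[\sigma]-H[\tau,\sigma])$.*
3. *$\sum_{\operatorname{Inv}(\sigma)}(\tau(j)-\tau(i))=\frac12\|\sigma-\tau\|_2^2$.*

*Proof.* Collecting the coefficient of $s_i$ gives $P(\sigma)=\sum_is_i(\tau(i)-\sigma(i))$. The case $s=\tau$ is statement 3. For $G_{ij}=s_j-s_i$ one has

$$G[\alpha,\beta]=\tfrac12\sum_is_i(\alpha(i)+\beta(i)-n-1).$$

Thus $G[\tau]-G[\sigma]=P(\sigma)$, which gives statement 1, and $G[\tau,\sigma]-G[\sigma]=P(\sigma)/2$.

For $q>\sigma(i)$, the quantity

$$\sum_jM_{ij}\big(\operatorname{sign}(\sigma(j)-\sigma(i))-\operatorname{sign}(\sigma(j)-q)\big)$$

is the sum of the changes of cost caused by moving $i$ to position $q$ and to position $q-1$. It is nonnegative if $\sigma$ is locally optimal, and the same holds for $q\le\sigma(i)$. Taking $q=\tau(i)$ and summing over $i$ gives $M[\sigma]\ge M[\tau,\sigma]$, which is statement 2. □

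The next theorem is a local counterpart of Theorem 1 of [18]. It bounds the effect of $H$ on a ranking by the displacement of that ranking from $\tau$. Its hypothesis is strongest for candidates that are close in $\tau$.

**Theorem 1.** *Let $n\ge3$, let $H$ be antisymmetric, $\tau\in\mathfrak S_n$ and $a,\Lambda,L_1,\dots,L_n\ge0$. Put $\gamma_r=\sqrt r+ar$. Assume that for all $r,z\in[n]$ and all sets $U,V$ of size at most $r$,*

$$|H(U,V)|\le\Lambda\gamma_r\Big(r+\log n+\sum_{i\in U\cup V}\Big[L_i+\log\Big(1+\frac{|\tau(i)-z|}{r}\Big)\Big]\Big).\tag{1}$$

*Then for all real $m\in[\log^2n,n]$ and all $\sigma\in\mathfrak S_n$, both $|H[\sigma]-H[\tau]|$ and $|H[\sigma]-H[\tau,\sigma]|$ are at most*

$$C\Lambda\gamma_m\sum_i\Big(1+L_i^3+\Big(\frac{|\sigma(i)-\tau(i)|}{m}\Big)^{3/2}\Big).$$

*Proof.* By symmetry of $H[\cdot,\cdot]$, it suffices to bound $|H[\sigma,\beta]-H[\tau,\beta]|$ for $\beta\in\{\sigma,\tau\}$. We may take $\Lambda=1$ and round $m$ down to a power of 2. Put

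$$\ell_i=1+|\sigma(i)-\tau(i)|/m,\qquad w_i=1+L_i+\log\ell_i,\qquad w(U)=\sum_{i\in U}w_i.$$

Since $w_i^3\le C(L_i^3+\ell_i^{3/2})$, a bound $C\gamma_m\sum_i(\ell_i^{3/2}+w_i^3)$ is enough.

Assign position $q$ to the block $\phi(q)=\lceil q/m\rceil$, and let $z_b$ be the first position of block $b$. Say that $i$ *visits* $b$ if $b$ lies between $\phi(\tau(i))$ and $\phi(\sigma(i))$, endpoints included. Let $E_b$ be the set of visitors of $b$. Candidate $i$ visits at most $2\ell_i$ blocks, and $|\tau(i)-z_b|\le m\ell_i$ for each of them. By (1), if $U,V\subset E_b$ have size at most $r\le m$, then

$$|H(U,V)|\le C\gamma_r\big(r\log(2m/r)+\log n+w(U)+w(V)\big).\tag{2}$$

We split $H[\alpha,\beta]$, for $\alpha\in\{\sigma,\tau\}$, according to

$$\operatorname{sign}(q'-q)=\mathbb 1\{\phi(q)=\phi(q')\}\operatorname{sign}(q'-q)+\operatorname{sign}(\phi(q')-\phi(q)).$$

*Inside the blocks.* We use a dyadic decomposition, as in [7]. Two distinct positions of a block lie in a unique pair $(I,I')$ of sibling dyadic intervals, of length $r\in\{1,2,4,\dots,m/2\}$. The first part is therefore a sum of terms $\pm\frac14H(\alpha^{-1}(I),\beta^{-1}(I'))$. For each $r$ there are at most $2n/r$ terms, and each candidate occurs at most once in each argument. Using (2) and $\gamma_r\le\gamma_m\sqrt{r/m}$, the total is at most

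$$C\gamma_m\sum_r\sqrt{r/m}\,\Big(n\log\frac{2m}r+\frac{n\log n}r+w([n])\Big)\le C\gamma_mw([n]),$$

because $\log n\le C\sqrt m$ and $w([n])\ge n$.

*Between the blocks.* Let $V_b=\{j:\phi(\beta(j))=b\}\subset E_b$. The second parts for $\alpha=\sigma$ and $\alpha=\tau$ differ by

$$\frac14\sum_b\sum_i\big(\operatorname{sign}(b-\phi(\sigma(i)))-\operatorname{sign}(b-\phi(\tau(i)))\big)H(\{i\},V_b).$$

The coefficient belongs to $\{0,\pm1,\pm2\}$ and vanishes outside $E_b$. Put $e_b=1+|E_b|/m$. Split the support of the coefficient into at most $4e_b$ sets of size at most $m$, on each of which it is constant. By (2), the difference is at most

$$C\gamma_m\sum_b\big(me_b+w(E_b)+e_bw(V_b)\big).$$

The inequality $xy\le x^{3/2}+y^3$ gives

$$\sum_bw(E_b)\le2\sum_i(\ell_i^{3/2}+w_i^3),\qquad e_bw(V_b)\le me_b^{3/2}+\sum_{j\in V_b}w_j^3.$$

It remains to bound $\sum_bme_b^{3/2}$. As $\tau$ is injective, if $|E_b|\ge4$ then at least half of the visitors of $b$ satisfy $|\tau(i)-z_b|\ge|E_b|/8$, hence $\ell_i\ge|E_b|/(8m)$. Thus

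$$me_b^{3/2}\le C\Big(m+\sum_{i\in E_b}\ell_i^{1/2}\Big).$$

The sum over $b$ is at most $C\sum_i\ell_i^{3/2}$. □

We will use two classical inequalities repeatedly. The DKW inequality [15] states that the empirical distribution function $F_u$ of $u$ independent samples from $F$ satisfies $\mathbb P(\|F_u-F\|_\infty>x)\le2e^{-2ux^2}$. Khintchine's inequality gives $\mathbb E|\sum_lD_l|\ge2^{-1/2}\,\mathbb E(\sum_lD_l^2)^{1/2}$ for independent symmetric $D_l$.

## 3 Decomposition of a random profile

From now on the votes are independent and uniform on $\mathfrak S_n$, and the weights satisfy

$$a_1\ge\dots\ge a_N>0,\qquad\sum_ta_t^2=1,\qquad a_1^2+a_2^2\le2/3.\tag{3}$$

For equal weights $a_t=N^{-1/2}$, the last condition says exactly that $N\ge3$. We set $\gamma_r=\sqrt r+a_1r$.

Let the $x_{ti}$ be independent and uniform on $[-1,1]$, and let voter $t$ sort the candidates by increasing $x_{ti}$. The Hoeffding decomposition [11] of the margins is $M_{ij}=s_j-s_i+H_{ij}$, where

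$$s_i=\sum_ta_tx_{ti},\qquad H_{ij}=\sum_ta_th(x_{ti},x_{tj}),\qquad h(x,y)=\operatorname{sign}(y-x)-(y-x).$$

Let $\tau$ sort the $s_i$ increasingly. For $T\subset[N]$, we write $s^T,H^T,M^T$ for the sums restricted to $t\in T$. We write $f_T$ for the density of $s_i^T$, and $f=f_{[N]}$.

**Lemma 3.** *Let $T$ be the set of odd voters, the set of even voters, or a set omitting at most two voters. Then $f_T$ is log-concave, $f_T\le3$, and $f_T\ge1/6$ on $[-1/18,1/18]$.*

*Proof.* In each case $\sum_{t\in T}a_t^2\ge1/6$. For the even voters this follows from $\sum_la_{2l}^2\ge(1-a_1^2)/2$. As a convolution of centered uniform densities, $f_T$ is even and log-concave, and its variance $v$ lies in $[1/18,1/3]$. Such densities satisfy $f_T(0)^2v\le1/2$ (see [10]), so $f_T\le3$. The interval $[-1,1]$ has mass at least $2/3$ by Chebyshev's inequality, while $[-1/18,1/18]$ has mass at most $1/3$. By monotonicity, $2f_T(1/18)\ge1/3$. □

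**Lemma 4.** *For $T\subset[N]$ and disjoint sets $U,V$ of size at most $r$,*

$$\mathbb E\exp\big(|H^T(U,V)|/(2\gamma_r)\big)\le2e^r.$$

*Proof.* Consider one voter and $Y=\sum_{i\in U,j\in V}h(x_i,x_j)$. Let $u=|U|$, let $F_u$ be the empirical distribution function of $(x_i)_{i\in U}$, and put $D=\|F_u-F\|_\infty$, where $F$ is the uniform distribution function. For almost every $y$,

$$\sum_{i\in U}h(x_i,y)=2u(F_u(y)-F(y))+\sum_{i\in U}x_i.$$

This function of $y$ has mean zero and oscillation at most $4uD$. Hoeffding's lemma gives $\mathbb E[e^{\mu Y}\mid(x_i)_{i\in U}]\le\exp(b\cdot2uD^2)$, with $b=\mu^2r^2$.

By DKW, $2uD^2$ is stochastically dominated by $\log2$ plus a standard exponential variable. Hence $\mathbb Ee^{\mu Y}\le2^b/(1-b)\le e^{3b}$ for $b\le1/4$. Apply this to voter $t$ with $\mu=\pm a_t/(2\gamma_r)$ and multiply over $t\in T$. The resulting exponent is at most $3r^2/(4\gamma_r^2)\le r$. □

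The order $\tau$ depends on $H$. The next proof handles this dependence by letting each half of the electorate smooth the scores of the other half.

**Proposition 1.** *With probability $1-O(1/n)$, for all $m\in[\log^2n,n]$ and $\sigma\in\mathfrak S_n$,*

$$|H[\sigma]-H[\tau]|+|H[\sigma]-H[\tau,\sigma]|\le C\gamma_m\Big(n+m^{-3/2}\sum_i|\sigma(i)-\tau(i)|^{3/2}\Big).$$

*Proof.* Put $L_i=\log(3/f(s_i))\ge0$. By Cauchy–Schwarz,

$$\mathbb Ee^{L_i/2}=\sqrt3\int\sqrt f\le\Big(3\pi\int(1+u^2)f(u)\,du\Big)^{1/2}\le C.$$

The $L_i$ are independent, so Chebyshev's inequality gives $\sum_iL_i^3\le Cn$ with probability $1-O(1/n)$.

Let $T$ be the odd or the even voters. Given $s=(s_i)_i$, the candidates remain independent. With respect to the uniform law, $(x_{ti})_{t\in T}$ then has density

$$f_{T^c}(s_i-s_i^T)/f(s_i)\le e^{L_i}.\tag{4}$$

Fix $r,z\in[n]$ and put $v_i=(1+|\tau(i)-z|/r)^{-2}$, so that $\sum_iv_i\le3r$. Both $L_i$ and $v_i$ are functions of $s$. Define

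$$X=\sum_{U,V}\exp\Big(\frac{|H^T(U,V)|}{2\gamma_r}\Big)\prod_{i\in U\cup V}e^{-L_i}v_i,$$

where the sum is over disjoint sets of size at most $r$. By (4) and Lemma 4,

$$\mathbb E[X\mid s]\le2e^r\prod_i(1+2v_i)\le2e^{7r}.$$

With probability $1-O(n^{-2})$, we therefore have $X\le n^4e^{7r}$ for all $r,z$ and both choices of $T$. Bounding each summand by $X$ and taking logarithms proves (1) for disjoint sets, with an absolute $\Lambda$. For general sets, use

$$H(U,V)=H(U\setminus V,V)+H(U\cap V,V\setminus U).$$

Theorem 1 concludes the proof. □

For the lower bounds, we show that candidates with nearly equal scores have a small average margin but substantial inconsistencies. The monotonicity argument in the next proof goes back to Efron [5].

**Lemma 5.** *Let $T=[N]$ or $T=[N]\setminus\{1\}$. For $u,v\in[-1/18,1/18]$,*

$$\big|\mathbb E[M_{12}^T\mid s_1^T=u,\ s_2^T=v]\big|\le18|v-u|.$$

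*Proof.* Assume $u\le v$ and fix $t\in T$. Given $s_i^T=u$, the variable $x_{ti}$ has density

$$p_u(x)=\frac{f_{T\setminus\{t\}}(u-a_tx)}{2f_T(u)}\le9$$

on $[-1,1]$. Log-concavity gives $p_u(x)p_v(x')\ge p_u(x')p_v(x)$ for $x\le x'$. Integrating over $x\le y<x'$ shows that the distribution functions satisfy $F_u(y)\ge F_v(y)$. The conditional mean of $\operatorname{sign}(x_{t2}-x_{t1})$ is $2\int(F_u-F_v)p_v$. It therefore lies between $0$ and

$$18\int(F_u-F_v)=18\Big(\int xp_v-\int xp_u\Big).$$

Multiplying these bounds by $a_t$ and summing gives $0$ and $18(v-u)$. □

**Proposition 2.** *Let $\theta=1/200$, and let $I\subset[-1/25,1/25]$ be an interval of length $\eta>0$. Consider $m\ge2$ independent candidates, each conditioned on $s_i\in I$. Let $\Gamma=\max_\sigma M[\sigma]-M[\tau]$, computed on these candidates. Then*

$$\operatorname{Var}\Gamma\le Cm^3,\qquad\mathbb E\Gamma\ge cm^{3/2}-5\eta m^2.$$

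*If $\eta\le\theta a_1$, then also $\mathbb E\Gamma\ge ca_1m^2-5\eta m^2$.*

*Proof.* The density (4) is at most 18 on $I$. Splitting the voters by parity thus gives $\mathbb EM_{12}^2\le C$. Resampling candidate $i$ changes $\Gamma$ by at most $\sum_j(|M_{ij}|+|M'_{ij}|)$, where $M'$ denotes the new margins. The Efron–Stein inequality gives the variance bound.

Lemma 5 gives $\mathbb EM[\tau]\le5\eta m^2$. By Lemma 1, it remains to find disjoint sets with large $\mathbb EM(U,V)$. We use the following consequence of Lemma 3 and of $1/25+2\theta<1/18$:

(∗) Any one or two coordinates of a candidate have joint density at least $1/18$, with respect to the uniform law, wherever they lie in $[-\theta,\theta]$.

*Following one voter.* Suppose $\eta\le\theta a_1$. Take

$$U=\{i:x_{1i}\in[-\theta,0)\},\qquad V=\{j:x_{1j}\in(0,\theta]\}.$$

By (∗), each ordered pair of distinct candidates lies in $U\times V$ with probability at least $c$. For such a pair, condition on $x_{1i},x_{1j},s_i,s_j$. Voter 1 contributes $a_1$ to $M_{ij}$. The scores of $i$ and $j$ over the other voters lie in $[-1/18,1/18]$ and differ by at most $\eta+2\theta a_1\le3\theta a_1$. By Lemma 5, the conditional mean of $M_{ij}$ is at least $(1-54\theta)a_1\ge a_1/2$. Hence $\mathbb EM(U,V)\ge ca_1m^2$.

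*Using all voters.* We first show that $\mathbb E|M_{12}|\ge c$. Group the voters in pairs $(2l-1,2l)$. Condition on candidate 2, on all the sums $a_{2l-1}x_{2l-1,1}+a_{2l}x_{2l,1}$, and on $x_{N1}$ if $N$ is odd. This determines $s_1$, so the pairs of coordinates of candidate 1 are now independent and uniform on chords of $[-1,1]^2$.

Resample these pairs. The new margin $M'_{12}$ has the same law as $M_{12}$, and $M_{12}-M_{12}'=\sum_lD_l$ with the $D_l$ conditionally independent and symmetric. By Khintchine and Cauchy–Schwarz,

$$\mathbb E|M_{12}|\ge c\sum_la_{2l}\mathbb E|D_l|.$$

By (∗), with probability at least $c$ the $l$-th pair of coordinates lies in $[-\theta,0]^2$ for candidate 1 and in $[0,\theta]^2$ for candidate 2. Since $a_{2l}\le a_{2l-1}$, the chord then contains a point with any given second coordinate in $[\theta,2\theta]$, and the first coordinate of that point lies in $[-4\theta,0]$. Resampling selects such a point with probability at least $\theta/2$. In that case voter $2l$ changes preference and voter $2l-1$ does not, so $|D_l|=2a_{2l}$. It follows that $\mathbb E|M_{12}|\ge c\sum_la_{2l}^2\ge c$.

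Next, i.i.d. variables satisfy $\mathbb E|Y_1+\dots+Y_v|\ge c\sqrt v\,\mathbb E|Y_1|$. Indeed, the left side is at least $v|\mathbb EY_1|$, and by symmetrization and Khintchine it is at least $c\sqrt v\,\mathbb E|Y_1-\mathbb EY_1|$.

Fix a set $V$ of $\lfloor m/2\rfloor$ candidates. For $i\notin V$, conditioning on candidate $i$ and applying this inequality gives $\mathbb E|M(\{i\},V)|\ge c\sqrt m$. Moreover $\mathbb EM(\{i\},V)=0$ by exchangeability. In the spirit of [19], choose $U=\{i\notin V:M(\{i\},V)>0\}$. Then $\mathbb EM(U,V)\ge cm^{3/2}$. □

## 4 The error of the Borda Count

The error is governed by one length scale,

$$k=n^{2/3}+a_1n,\qquad\text{which satisfies}\quad n\gamma_k\le2k^2.$$

**Theorem 2.** *There are absolute constants $c,C>0$ such that, for independent uniform votes with weights satisfying (3), the following holds with probability at least $1-Cn^{-1/3}$. For every Borda ranking $\sigma^{BC}$ and every Kemeny ranking $\sigma^*$,*

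$$ck^2\le\mathcal R(\sigma^{BC})-\mathcal R^*\le Ck^2,\qquad cnk\le d(\sigma^{BC},\sigma^*)\le Cnk.$$

*Moreover, every locally optimal $\sigma$ satisfies $d(\sigma^{BC},\sigma)\le Cnk$ and $\mathcal R(\sigma)-\mathcal R^*\le Ck^2$.*

*Proof.* We may assume that $n$ is large, so that $k\le n$. All estimates below are uniform in the weights.

*Step 1: the Borda Count is close to $\tau$.* By DKW and $f\le3$, with probability $1-O(n^{-2})$,

$$\tau(j)-\tau(i)\le3n(s_j-s_i)+2\sqrt{n\log n}\qquad\text{whenever }s_i<s_j.\tag{5}$$

The Borda Count sorts the quantities

$$\hat s_i=\frac1{n-1}\sum_t\sum_{j\ne i}a_t\operatorname{sign}(x_{ti}-x_{tj}).$$

Given candidate $i$, this is a sum of independent terms with total mean $s_i$. Hoeffding's inequality gives $\max_i|\hat s_i-s_i|\le3\sqrt{(\log n)/n}$ with probability $1-O(1/n)$. In Steps 1, 2 and 4 we work on these events and on that of Proposition 1.

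Put $m_0=20\sqrt{n\log n}=o(k)$. Every pair in $\operatorname{Inv}(\sigma^{BC})$ satisfies $s_j-s_i\le6\sqrt{(\log n)/n}$, and hence $\tau(j)-\tau(i)\le m_0$. Consequently $\|\sigma^{BC}-\tau\|_\infty\le m_0$ and $P(\sigma^{BC})\le m_0^2$. Lemma 2 and Proposition 1 with $m=m_0$ give

$$d(\sigma^{BC},\tau)\le nm_0=o(nk),\qquad|\mathcal R(\sigma^{BC})-\mathcal R(\tau)|\le m_0^2+Cn\gamma_{m_0}=o(k^2).$$

It therefore suffices to prove the theorem with $\tau$ in place of $\sigma^{BC}$.

*Step 2: upper bounds.* Let $\sigma$ be locally optimal and write $\|\sigma-\tau\|_2=yk\sqrt n$. Then $d(\sigma,\tau)\le ynk$. Summing (5) over $\operatorname{Inv}(\sigma)$ and using statement 3 of Lemma 2 gives

$$3P(\sigma)\ge k^2(y^2/2-y).$$

Hölder's inequality gives $\sum_i|\sigma(i)-\tau(i)|^{3/2}\le n(yk)^{3/2}$. Statement 2 of Lemma 2 and Proposition 1 with $m=k$ then give

$$P(\sigma)\le Ck^2(1+y^{3/2}).$$

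Together these force $y\le C$. Using also statement 1 of Lemma 2, we obtain

$$\|\sigma-\tau\|_2\le Ck\sqrt n,\qquad d(\sigma,\tau)\le Cnk,\qquad|\mathcal R(\sigma)-\mathcal R(\tau)|\le Ck^2.\tag{6}$$

Kemeny rankings are locally optimal, so all the upper bounds follow.

*Step 3: lower bound on the cost.* Let $\eta=\varepsilon k/n$, where $\varepsilon$ is a small absolute constant. Take $\lfloor2/(25\eta)\rfloor$ disjoint intervals $I$ of length $\eta$ in $[-1/25,1/25]$. By DKW and Lemma 3, with probability $1-O(n^{-2})$ each contains a number $m_I\in[\varepsilon k/7,4\varepsilon k]$ of scores.

Condition only on which interval, if any, contains each score, and assume these bounds on the $m_I$. The candidates of an interval are consecutive in $\tau$, so the intervals can be reordered separately. Thus

$$\mathcal R(\tau)-\mathcal R^*\ge\sum_I\Gamma_I,$$

where the $\Gamma_I$ are independent and distributed as in Proposition 2. There are two cases.

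- If $a_1n\le n^{2/3}$, then $\eta\sqrt{m_I}\le C\varepsilon^{3/2}$. For small $\varepsilon$ we get $\mathbb E\Gamma_I\ge cm_I^{3/2}$, and the sum of the means is at least $c\sqrt\varepsilon\,n\sqrt k\ge c\sqrt\varepsilon\,k^2$.
- If $a_1n>n^{2/3}$, then $\eta\le2\varepsilon a_1$. For small $\varepsilon$ we get $\mathbb E\Gamma_I\ge ca_1m_I^2$, and the sum of the means is at least $c\varepsilon a_1nk\ge c\varepsilon k^2$.

Fix such an $\varepsilon$. The sum of the variances is at most $Cnk^2$. By Chebyshev's inequality, $\mathcal R(\tau)-\mathcal R^*\ge ck^2$ except with probability $Cn/k^2\le Cn^{-1/3}$.

*Step 4: lower bound on the distance.* Put $\delta_i=|\sigma^*(i)-\tau(i)|$. Apply Proposition 1 with $m=\varepsilon'k$, for which $n\gamma_m\le2\sqrt{\varepsilon'}k^2$. Since $P\ge0$, Step 3 and Lemma 2 give

$$ck^2\le H[\sigma^*]-H[\tau]\le C\sqrt{\varepsilon'}\,k^2\Big(1+\frac{\sum_i\delta_i^{3/2}}{n(\varepsilon'k)^{3/2}}\Big).$$

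For a sufficiently small absolute $\varepsilon'$, this implies $\sum_i\delta_i^{3/2}\ge cnk^{3/2}$. By Cauchy–Schwarz and (6),

$$\sum_i\delta_i^{3/2}\le\|\delta\|_1^{1/2}\|\delta\|_2\le Ck\sqrt n\,\|\delta\|_1^{1/2}.$$

Hence $2d(\sigma^*,\tau)\ge\|\delta\|_1\ge cnk$. □

Taking $a_t=N^{-1/2}$ and multiplying the costs by $\sqrt N$ gives the estimates of the introduction. The restriction $N\ge3$ is necessary. With two equal voters, every ranking that respects the unanimous pairs is optimal, and Borda rankings do so.

*Remark 1.* The first bound in Theorem 4 of [18] equals $2\max_\sigma|A[\sigma]|$, where $A$ is the cyclic component of $M$. By Lemma 1 and Khintchine's inequality it is at least $cn^{-1/2}\sum_{i,j}|A_{ij}|$, whose mean is of order $n^{3/2}$. For $N\ge n^{2/3}$ equal voters, the true excess cost in the same normalization is of order $n^{4/3}$. Localization therefore gains a factor of at least $n^{1/6}$ in this range.

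## 5 Borda and Kemeny winners

Take equal weights, fix $n$ and let $N\to\infty$. For distinct $i,j,l$ one has $\mathbb EM_{ij}^2=1$ and $\mathbb EM_{ij}M_{il}=1/3$, and margins on disjoint pairs are uncorrelated. Thus $\sqrt3M$ converges in law to

$$W_{ij}=\xi_j-\xi_i+Z_{ij},$$

where $Z$ is antisymmetric and the $\xi_i$ and $Z_{ij}$, $i<j$, are independent standard Gaussians. This is the probabilistic form of the spectral decomposition of [18] (see also [9]).

Almost surely, $W$ has distinct Borda scores and a unique Kemeny order $\kappa_S$ on every subset $S$. The joint law of the two rankings therefore converges. Let $\rho_n$ be the Borda position of the Kemeny winner under the limit law.

**Theorem 3.** *There is an absolute constant $C$ such that, for all large $n$ and all $r\ge1$,*

$$\mathbb P(\rho_n\le r)\le Cr\,\frac{\log\log n}{\sqrt{\log n}},\qquad\mathbb P\big(\rho_n>(\log n)^C\big)\le\frac C{\log n}.$$

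*In particular, under impartial culture, $\lim_{n\to\infty}\lim_{N\to\infty}\mathbb P(\text{the two rules elect the same winner})=0$.*

*Proof.* Put

$$\lambda=\log n,\qquad\delta=6(\log\lambda)/\sqrt\lambda,\qquad K=\lceil\lambda^6\rceil,\qquad q=\lfloor\delta^{-2}\rfloor\le\lambda.$$

Let $\Phi$ be the Gaussian distribution function, define $u$ by $\Phi(u)=1/(n\lambda)$, and set $\zeta_i=\xi_i-u$.

*Step 1: the best scores.* Uniformly for $0\le x\le1$, one has $\Phi(u+x)/\Phi(u)=\exp((\sqrt2+o(1))x\sqrt\lambda)$. By Markov's and Chebyshev's inequalities, the following hold with probability $1-O(1/\lambda)$:

- all $\zeta_i$ are nonnegative;
- at least $3K$ of them are at most $\delta$, and at most $\lambda^{43}$ are at most $5\delta$;
- those below $2\delta$ differ pairwise by more than $6\sqrt{\lambda/n}$.

For the last property, the expected number of offending pairs is $\lambda^{O(1)}n^{-1/2}$. We condition on such a vector $\xi$.

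The Borda Count sorts $\zeta_i+n^{-1}\sum_jZ_{ji}$. With probability $1-O(1/n)$, all the added terms are at most $3\sqrt{\lambda/n}$ in absolute value. The first $K$ Borda candidates are then those with smallest $\zeta_i$, in the same order. Also, every candidate with $\zeta_i\le4\delta$ has Borda position at most $\lambda^{43}$.

*Step 2: if $|S^c|\le K$, the mean of $\zeta$ over the first $K$ candidates of $\kappa_S$ is at most $3\delta$.* For a list of at most $2r$ distinct candidates and a subset $U$ of the list, let $F$ be the set of pairs $(j,i)$ with $j\notin U$ listed before $i\in U$. There are at most $(2n+1)^{2r}$ choices. With probability $1-O(1/n)$, for all $r$ and all choices,

$$\Big|\sum_{(j,i)\in F}Z_{ji}\Big|\le C\sqrt{|F|\,r\lambda}.$$

We prove the claim on this event. If the list is a prefix of $\kappa_S$, then $\sum_FW_{ji}\ge0$, since moving $U$ to the front cannot improve $\kappa_S$.

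Let $A_r$ be the mean of $\zeta$ over the first $r$ candidates of $\kappa_S$. If $2r\le|S|$, taking for $U$ the candidates in positions $r+1,\dots,2r$ gives

$$A_r\le A_{2r}+C\sqrt{\lambda/r}.\tag{7}$$

At least $K$ candidates with $\zeta_i\le\delta$ come after position $K$. So for some $r=2^lK$, the set $U$ of such candidates in positions $(r,2r]$ has size at least $K/(2\lambda)$. When moved to the front, each of them passes the first $r$ candidates and at most $r$ others. As $\zeta\ge0$,

$$0\le|U|(2r\delta-rA_r)+Cr\sqrt{|U|\lambda}.$$

Thus $A_r\le2\delta+C\lambda/\sqrt K$. Iterating (7) gives $A_K\le2\delta+C\lambda^{-2}\le3\delta$.

*Step 3: the first $q+1$ candidates of $\kappa_{[n]}$ satisfy $\zeta_j\le4\delta$.* Fix a set $D$ of size at most $q+1$ and $j\in D$. The set $V_D$ of the first $K$ candidates of $\kappa_{D^c}$ is independent of row $j$ of $Z$. Hence

$$\mathbb P\big(Z(\{j\},V_D)>\delta K\big)\le e^{-\delta^2K/2}.$$

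There are $e^{O(\lambda^2)}$ choices of $(D,j)$, so with probability $1-O(1/n)$ none of these events occurs.

Now let $j$ have position at most $q+1$ in $\kappa_{[n]}$, and let $D$ be the prefix ending at $j$. The remaining candidates are ordered by $\kappa_{D^c}$. Optimality and Step 2 give

$$0\le W(\{j\},V_D)\le K(4\delta-\zeta_j),$$

as claimed. Together with Step 1, this proves the second bound of the theorem.

*Step 4: no candidate is likely to win.* Fix $i$, and let $j_1,\dots,j_q$ be the first candidates of $\kappa_{[n]\setminus\{i\}}$. They are independent of row $i$ of $Z$. Therefore

$$S_r=\sum_{l\le r}(Z_{ij_l}+4\delta),\qquad r\le q,$$

is a Gaussian random walk with drift $4\delta$. If $i$ wins, it is followed by $j_1,\dots,j_q$. On the events above, optimality and Step 3 then give $S_r\ge\sum_{l\le r}W_{ij_l}\ge0$ for all $r\le q$.

Extend the walk to all times, and let $p_r$ be the probability that it stays positive for $r$ steps. Sparre Andersen's identity (see [6], Section XII.7) states that, for $0<z<1$,

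$$\sum_{r\ge0}p_rz^r=\exp\Big(\sum_{r\ge1}\frac{z^r}r\,\mathbb P(S_r>0)\Big).$$

Here $\mathbb P(S_r>0)\le1/2+2\delta\sqrt r$. At $z=1-1/q$, the right side is at most $\sqrt q\,e^{C\delta\sqrt q}\le C\sqrt q$, and the left side is at least $cqp_q$. Hence $p_q\le C\delta$.

For $r\le K$, summing over the $r$ candidates with smallest $\zeta_i$ gives $\mathbb P(\rho_n\le r)\le Cr\delta+O(1/\lambda)$. For $r>K$ the first bound of the theorem is trivial. □

## 6 Conclusion

By localizing the effect of pairwise inconsistencies, we obtained the order of both the excess cost of the Borda Count and its distance to Kemeny's Rule under impartial culture, for every number $N\ge3$ of voters. The two rankings agree on all but a vanishing fraction of pairs when $n$ and $N$ both grow, with a change of regime at $N\asymp n^{2/3}$. We have not identified leading constants. The result on winners is proved only in the limit of infinitely many voters, and the exact power of $\log n$ that governs $\rho_n$ remains open.
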